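# Minimax optimal tensor screening through masked multiscale smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothed tensor screening averages marginal utilities over adjacent entries of a tensor predictor. Its SURE screening theorem, due to Min and Mai, needs the same order of signal as marginal screening. We propose masked tensor screening (MTS) and prove a generic theorem that contains their screening bound and quantifies the gain from smoothness. Under weak dependence, a block of $m$ important variables can have signals that are $\sqrt m$ times weaker. The blocks may be numerous, may touch or overlap, and may differ in shape and strength. In a Gaussian model with moderately sized blocks, we determine with exact constants both the weakest signal and the smallest screening size that permit SURE screening. The smallest size is given by the Tauberian constant of the strong maximal operator. MTS attains both limits without knowing the blocks or their strengths.

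**MSC2020 subject classifications:** 62F07, 62C20, 42B25.

**Keywords and phrases:** Halo function, minimax optimality, smooth structure, SURE screening property, tensor.

## 1. Introduction

In imaging studies, the predictor is often an array with far more entries than there are subjects, and the entries that matter tend to form regions. Screening reduces the $p$ entries to a manageable number $d$ before a model is fitted. Its basic requirement is the SURE screening property [5]: with probability tending to one, no important entry is discarded.

Min and Mai [14] introduced smoothed tensor screening (STS), which adds to each marginal utility a multiple of the average utility of its neighbors. Their main theorem establishes SURE screening for a generic utility. With $n$ observations and sub-Gaussian utilities, it needs entrywise signals of order at least $(\log p/n)^{1/2}$, however large the regions are. It leaves open how much smoothness can help and how large $d$ has to be.

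Related work addresses other targets. Kang, Hong and Li [11] use groups of covariates in screening. For unstructured signals, exact support recovery has a known sharp boundary [4, 6], and Verzelen [17] gives impossibility results for dimension reduction. Multiscale scans detect the presence of a region optimally [1, 2]. Rates for localizing rectangular pieces are given in [13] and, for separated patches under dependence, in [3].

The closest results with sharp constants are those of Jeng, Cai and Li [10] and Kou [12], who locate blocks up to a small relative error. Kou allows polynomially large blocks. His theorem for several blocks requires them to be widely separated and polylogarithmic in number, and he leaves the case of polynomially many blocks open. None of these works determines how many entries must be kept to cover every block completely.

We answer this question. Suppose that the $s$ important entries form a union of rectangular blocks $\mathcal B_j$ with signal levels $v_j$, and that the noise is independent Gaussian with variance $\sigma^2$. Put $a=\min_j v_j(n|\mathcal B_j|)^{1/2}/\sigma$. Under a growth condition on the block volumes, and apart from boundary cases, SURE screening is possible exactly when

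$$
a>\sqrt{2\log(p/d)}+\sqrt{2\log s}
\qquad\text{and}\qquad
\frac ds>h_R\Big(\frac{2\log s}{a^2}\Big). \tag{1.1}
$$

Here $R$ is the order of the tensor and $h_R$ is the halo function of Section 2.2. The first inequality has the form familiar from [4, 6], with the strength of a block in place of the strength of an entry. To our knowledge, the second is new. No separation between blocks is assumed. The sufficiency of (1.1) follows from a finite-sample theorem for generic utilities and dependent entries, which has the screening bound of [14] as a special case.

Section 2 reviews STS and introduces halos. Section 3 describes the procedure. Section 4 states the results, and Section 5 discusses their limitations. All proofs are in the Appendix.

## 2. Background

### 2.1. Smoothed tensor screening

We observe $n$ independent copies $(\mathbf X^i,Y^i)$ of $(\mathbf X,Y)$, where $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_R}$ and $R$ is fixed. The index set is $\Lambda=\prod_r\{1,\dots,p_r\}$, and $p=|\Lambda|$. Let $\mathcal D$ be the set of indices $\mathcal J$ such that the conditional law of $Y$ given $\mathbf X$ depends on $X_{\mathcal J}$.

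Let $\phi_{n\mathcal J}$ be a marginal utility with population value $\phi_{\mathcal J}$, and suppose that

$$
\mathrm{pr}(|\phi_{n\mathcal J}-\phi_{\mathcal J}|\ge t)\le\zeta_n^0(t)\qquad\text{for all }\mathcal J\text{ and }t>0. \tag{2.1}
$$

This is the entrywise form of Condition (T2) of [14], which is the form used in the proof there. STS keeps the $d$ largest values of

$$
\phi^{\rm Smooth}_{n\mathcal J}=\phi_{n\mathcal J}+\frac{c}{|\Omega_{\mathcal J}|}\sum_{\mathcal I\in\Omega_{\mathcal J}}\phi_{n\mathcal I},
$$

where $c\ge0$ and $\Omega_{\mathcal J}$ is the set of entries adjacent to $\mathcal J$. Write $\omega=\max_{\mathcal J}|\Omega_{\mathcal J}|\le3^R-1$.

Suppose that the population smoothed utilities on some $\mathcal S_1\supseteq\mathcal D$ exceed those outside it by a gap $\delta_1>0$, and that $d\ge|\mathcal S_1|$. Theorem 4.1 of [14] bounds the probability that STS misses an important entry by

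$$
p\,(1+\omega)\,\zeta_n^0\big(\delta_1/\{2(1+c)\}\big). \tag{2.2}
$$

Assumption (A1) of [14] formalizes smoothness: $\phi_{\mathcal J}$ is a positive constant on each of several disjoint rectangular blocks and is zero elsewhere.

### 2.2. Windows and halos

A *box* is a product of $R$ nonempty finite intervals of integers. Given an integer $M\ge1$, a *window* is a box in $\Lambda$ with at most $M$ entries. There are at most $M^R$ shapes of windows, so each entry lies in at most $M^{R+1}$ windows.

For a finite set $F\subset\mathbb Z^R$ and $0\le x<1$, define the *halo* of $F$ and the *halo function* by

$$
H_x(F)=\bigcup\{W:\ W\text{ is a box},\ |W\setminus F|\le x|W|\},
\qquad
h_R(x)=\sup_{0<|F|<\infty}\frac{|H_x(F)|}{|F|}.
$$

Then $F\subseteq H_x(F)$, $h_R$ is nondecreasing, and $h_R(0)=1$. In harmonic analysis, $h_R(x)$ is the Tauberian constant at level $1-x$ of the discrete strong maximal operator. The next lemma collects facts from the work of Solyanik [15] and of Hagelstein and Parissis [8, 9].

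**Lemma 2.1.** *The function $h_R$ is continuous on $[0,1)$ and*

$$
h_R(x)\le\Big(\frac{1+x^{1/R}}{1-x^{1/R}}\Big)^R,
$$

*with equality when $R=1$.*

## 3. Masked tensor screening

### 3.1. The proposed procedure

We work with utilities of sets. For a nonempty subset $A$ of a window, let $\phi_k(A)$ be a statistic computed from $k$ observations, with population value $\phi(A)$. The basic choice is the average $\phi_k(A)=|A|^{-1}\sum_{\mathcal J\in A}\phi_{k\mathcal J}$. An exponent $\beta\in[0,1]$ describes the rate $|A|^{-\beta/2}$ at which its error decreases.

Scanning over windows, as in [1, 2], finds weak blocks. It also gives high scores to windows that are mostly unimportant but cross strong blocks, and these windows waste the screening budget. We therefore evaluate each window a second time, after hiding the entries that a pilot analysis has found. MTS has three steps.

First, use a small part of the sample to construct a *mask* $P\subseteq\Lambda$, as in Section 3.2. Let $N$ be the number of remaining observations.

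Second, fix a margin $u>0$. From the remaining observations compute

$$
U(A)=\phi_N(A)+u|A|^{-\beta/2},\qquad U(\emptyset)=+\infty,
$$

and give each window $W$ the score

$$
\psi(W)=|W|^{\beta/2}\min\{U(W),\,U(W\setminus P)\}. \tag{3.1}
$$

Finally, give each entry $\mathcal J$ the utility $\max_{W\ni\mathcal J}\psi(W)$. Let $\widehat{\mathcal S}(d)$ consist of the $d$ entries with the largest utilities, with ties broken arbitrarily.

### 3.2. Construction of the mask

The mask is built from strong signals down to weak ones. Scanning again after removing what has been found is an idea used in [10, 12]. Here we remove entries rather than windows, use fresh observations in each scan, and enlarge the removed set by a thin halo.

Fix $\epsilon\in(0,1]$, a margin $\tau>0$ and a batch size $k$. Put

$$
L=\Big\lceil\frac{\beta\log M}{2\log(1+\epsilon)}\Big\rceil,\qquad
\gamma=\Big\{\frac{\epsilon}{6R(L+1)}\Big\}^R,\qquad
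g=\frac\gamma2\Big(\frac{\gamma}{8R}\Big)^R,
$$

$$
K=\frac{8}{\epsilon g^{\beta/2}},\qquad
\lambda_\ell=K\tau(1+\epsilon)^{-\ell}.
$$

For powers of two $q_1,\dots,q_R\in\{1,2,4,\dots\}$ with $\prod_rq_r\le M$, partition $\mathbb Z^R$ into the boxes $\prod_r\{i_rq_r+1,\dots,(i_r+1)q_r\}$, $i_r\in\mathbb Z$. We call this partition a *grid*, and the nonempty intersections of its boxes with $\Lambda$ its *tiles*. The number of grids is $G\le(1+\log_2M)^R$.

A *pass* at level $\ell$ on a grid takes $k$ unused observations. For every tile $Q$ with $A=Q\setminus P\neq\emptyset$, it adds $A$ to $P$ if

$$
\phi_k(A)-\tau|A|^{-\beta/2}\ge\lambda_{\ell+1}. \tag{3.2}
$$

A *dilation* simultaneously adds to $P$ all windows $W$ with $|W\setminus P|\le\gamma|W|$.

Start from $P=\emptyset$ and make one pass at level $0$ on the grid of single entries. Then, for $\ell=1,\dots,L$, make one pass at level $\ell$ on each grid in a fixed order, followed by one dilation. There are $T=1+LG$ passes, so $N=n-Tk$, which we require to be positive.

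For averages, the cost of MTS beyond computing the marginal utilities is $O(TM^{R+1}p)$.

## 4. Theoretical properties

### 4.1. A generic theorem

We use one condition on the signal and one on the estimation error.

**Condition (M1).** *There are windows $\mathcal B_1,\dots,\mathcal B_{J_0}$, levels $v_j>0$ and a constant $\kappa\ge1$ such that $\mathcal S=\bigcup_j\mathcal B_j$ contains $\mathcal D$, $|\mathcal S|\le s$, and $v_j|\mathcal B_j|^{\beta/2}\ge\delta$ for all $j$. Put $V_{\mathcal J}=\max_jv_j1_{\mathcal B_j}(\mathcal J)$. For every nonempty subset $A$ of a window,*

$$
\phi(A)\le\frac{\kappa}{|A|}\sum_{\mathcal J\in A}V_{\mathcal J},
\qquad\text{and}\qquad
\phi(A)\ge v_j\ \text{ if }A\subseteq\mathcal B_j.
$$

**Condition (M2).** *For every fixed nonempty subset $A$ of a window, every $k$ and every $t>0$,*

$$
\mathrm{pr}\big\{|A|^{\beta/2}|\phi_k(A)-\phi(A)|\ge t\big\}\le\zeta_k(t).
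$$

For averages, the two inequalities for $\phi(A)$ hold whenever $V_{\mathcal J}\le\phi_{\mathcal J}\le\kappa V_{\mathcal J}$. Assumption (A1) is the case of disjoint blocks and $\kappa=1$. We take $s$ to be an integer. We may assume that $J_0\le s$, by keeping for each $\mathcal J\in\mathcal S$ one block that attains $V_{\mathcal J}$.

Bound (2.1) implies (M2) for averages, with $\beta=0$ and $\zeta_k=M\zeta_k^0$. Thus (M2) allows arbitrary dependence and all the utilities in [14]. Section 4.4 gives examples with $\beta>0$.

The mask uses too few observations to be correct everywhere. The following lemma shows that, on any given window, it is likely to agree with a correct mask.

**Lemma 4.1.** *Suppose that (M1) and (M2) hold and $\delta\ge K\tau$. There is a random set $P^*$, depending only on the $Tk$ pilot observations, that always satisfies*

$$
\mathcal S\subseteq P^*,\qquad|P^*|\le\kappa(1+\epsilon)^3s,
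$$

*and such that for every window $W$,*

$$
\mathrm{pr}(P\cap W\ne P^*\cap W)\le T(5TM)^R\zeta_k(\tau).
$$

**Theorem 4.1.** *Suppose that (M1) and (M2) hold. Let $0<w\le u$ and $w<\delta$, and put*

$$
e_1=(p-|\mathcal S|)M^{R+1}\zeta_N(\delta-w).
$$

*(i) Let $P$ be any mask independent of the $N$ remaining observations. If $d\ge d_1=(2M-1)^Rs$, then*

$$
\mathrm{pr}\{\mathcal D\not\subseteq\widehat{\mathcal S}(d)\}\le2J_0\zeta_N(w)+\frac{e_1}{d-d_1+1}.
$$

*The factor $2$ can be dropped if $P=\emptyset$.*

*(ii) Let $P$ be the mask of Section 3.2, with $K\tau\le\delta$. Let $x\in[0,1)$ satisfy $\delta x^{\beta/2}>u$, where $0^0=1$. If $d\ge d_2=\lfloor\kappa(1+\epsilon)^3h_R(x)s\rfloor$, then*

$$
\mathrm{pr}\{\mathcal D\not\subseteq\widehat{\mathcal S}(d)\}\le2J_0\zeta_N(w)+\frac{e_1+e_2}{d-d_2+1},
$$

*where $e_2=sM^{R+2}\big\{T(5TM)^R\zeta_k(\tau)+\zeta_N(\delta x^{\beta/2}-u)\big\}$.*

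The signal enters through $v_j|\mathcal B_j|^{\beta/2}$ rather than $v_j$, which is the gain from smoothness. The simplest case, $M=1$, already implies (2.2).

**Corollary 4.1.** *In the setting of Section 2.1, the factor $p$ in (2.2) can be replaced by*

$$
|\mathcal S_1|+\frac{p-|\mathcal S_1|}{d-|\mathcal S_1|+1}\ \le\ p.
$$

### 4.2. The boundary for sub-Gaussian utilities

Now let $n\to\infty$. The quantities $R$, $\beta$ and $\kappa$ are fixed, and all others may depend on $n$. Assume that

$$
\zeta_k(t)=2\exp\{-kt^2/(2\sigma^2)\}, \tag{4.1}
$$

and write

$$
a=\sqrt n\,\delta/\sigma,\qquad z_1=\sqrt{2\log(p/d)},\qquad z_2=\sqrt{2\log s}.
$$

**Condition (M3).** $(\log 2M)^{(R+1)^2+1}=o(\min\{n,\log(p/d)\})$.

We tune MTS by

$$
k=\Big\lfloor\frac{\epsilon n}{T}\Big\rfloor,\qquad
u^2=\frac{2\sigma^2}{N}\Big(\log d+\frac1\epsilon\Big),\qquad
\tau^2=\frac{2\sigma^2}{k}\Big[\log\{M^{R+2}T(5TM)^R\}+\frac1\epsilon\Big],
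$$

where $\epsilon\to0$ slowly enough that, for large $n$,

$$
k\ge1,\qquad\epsilon^{-2}\le\log(p/d),\qquad nK^2\tau^2\le\sigma^2\log(p/d). \tag{4.2}
$$

Such a sequence exists under (M3). The tuning does not use $s$, $\delta$, $\kappa$ or the blocks.

**Theorem 4.2.** *Suppose that (M1)–(M3) and (4.1) hold. Let $x_0=\limsup 2\log s/a^2$. If*

$$
\liminf\frac{a}{z_1+z_2}>1
\qquad\text{and}\qquad
\liminf\frac ds>\kappa\,h_R\big(x_0^{1/\beta}\big), \tag{4.3}
$$

*then $\mathrm{pr}\{\mathcal D\subseteq\widehat{\mathcal S}(d)\}\to1$, uniformly over the distributions satisfying these conditions.*

The first condition in (4.3) forces $x_0<1$. For $\beta=0$ we read $x_0^{1/\beta}$ as $0$.

Consider the customary screening regime, where $d\le n$ and $\log p\asymp n^\xi$ for some $\xi>0$. We may take $M=d$, so that every block is a window. Condition (M3) then holds, and (4.3) follows from

$$
n\,v_j^2|\mathcal B_j|^\beta\ge(2+\eta)\sigma^2\log p\ \text{ for all }j,
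\qquad d\ge(\kappa+\eta)s,
$$

for any fixed $\eta>0$. This covers every block geometry allowed by Assumption (A1), with $\kappa=1$. In comparison, [14] needs $nv_j^2\gtrsim\sigma^2\log p$ and a budget large enough for $\mathcal S$ and all its neighbors, which can be $3^Rs$.

### 4.3. Minimax optimality

For the lower bounds, consider the tensor discriminant model

$$
\mathbf X=Y\boldsymbol\mu+\sigma\boldsymbol\xi,\qquad\mathrm{pr}(Y=1)=\mathrm{pr}(Y=-1)=1/2, \tag{4.4}
$$

where $\boldsymbol\xi$ is independent of $Y$ and has independent standard normal entries. Here $\mathcal D$ is the support of $\boldsymbol\mu$.

Let $\mathcal F$ be the class of tensors $\boldsymbol\mu=\max_jv_j1_{\mathcal B_j}$, where the $\mathcal B_j$ are windows, $v_j|\mathcal B_j|^{1/2}\ge\delta$ and $|\bigcup_j\mathcal B_j|\le s$. On this class, the averages of $\phi_{k\mathcal J}=k^{-1}\sum_iY^iX^i_{\mathcal J}$ satisfy (M1), (M2) and (4.1) with $\beta=\kappa=1$.

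A *selector* is any, possibly randomized, function $\widetilde{\mathcal S}$ of the data with $|\widetilde{\mathcal S}|\le d$. It may use $s$, $\delta$, $M$ and $\sigma$.

**Theorem 4.3.** *In model (4.4), suppose that $s\le d$ and $\log 2M=o(\log(p/d))$. In either of the following cases, every sequence of selectors satisfies*

$$
\inf_{\boldsymbol\mu\in\mathcal F}\mathrm{pr}(\mathcal D\subseteq\widetilde{\mathcal S})\to0.
$$

*(i) $\limsup a/(z_1+z_2)<1$. The conclusion holds even if the blocks are disjoint translates of any given window with at most $s$ entries.*

*(ii) $M$, $\min_rp_r$ and $a$ tend to infinity, $2\log s/a^2\to x_0\in(0,1)$, and $\limsup d/s<h_R(x_0)$. If $\limsup d/s<1+2Rx_0$, the conclusion holds even for disjoint blocks.*

Theorems 4.2 and 4.3 together establish (1.1). For example, let $R=1$, $s\asymp p^{1/4}$ and $a^2=4\log p$, and let $M\to\infty$ subject to (M3). Then $x_0=1/8$, and the critical screening size is $(9/7+o(1))s$.

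Part (i) also holds for each $\beta<1$, with strength $v_j|\mathcal B_j|^{\beta/2}$ and a suitable Gaussian noise satisfying (M2) and (4.1). This is shown in its proof. Hence the first condition in (4.3) is sharp for every $\beta$. In particular, no gain from the block size is possible under arbitrary dependence.

The next result shows that a better analysis of STS could not reach this boundary.

**Proposition 4.1.** *In model (4.4), suppose that $p/d\to\infty$, $\boldsymbol\mu\ge0$, $\mathcal D\neq\emptyset$ and $\max_{\mathcal J}\mu_{\mathcal J}=o(\sigma z_1/\sqrt n)$. For any weights $c=c_n\ge0$, STS based on $|\phi_{n\mathcal J}|$ retains $\mathcal D$ with probability tending to zero.*

For instance, suppose that $\log(p/d)\asymp\log p$, all blocks have volume $m\to\infty$, and $v_j\asymp\sigma\{\log p/(nm)\}^{1/2}$. Then STS fails, whereas MTS succeeds under (M3) and (4.3).

### 4.4. Properties for specific utilities

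Write $\bar X_A=|A|^{-1}\sum_{\mathcal J\in A}X_{\mathcal J}$. Below, $c_0$ is a positive constant that does not depend on $k$, $p$ or $M$.

**Proposition 4.2.** *Condition (M2) holds in the following cases.*

*(i) Discriminant analysis. Let $\mathbf X=Y\boldsymbol\mu+\mathbf e$, where $Y\in\{-1,1\}$ and $\mathbf e$ is centered Gaussian and independent of $Y$. Take $\phi_k(A)=|k^{-1}\sum_iY^i\bar X^i_A|$ and $\phi(A)=|\bar\mu_A|$. If $\mathbf e$ is tensor normal with mode covariances $\boldsymbol\Sigma_r$, then (4.1) holds with $\beta=1$ and $\sigma^2=\prod_r\lambda_{\max}(\boldsymbol\Sigma_r)$. If instead $|\mathrm{cov}(e_{\mathcal I},e_{\mathcal J})|\le C(1+\|\mathcal I-\mathcal J\|_\infty)^{-\alpha}$ with $0<\alpha<R$, it holds with $\beta=\alpha/R$ and a constant $\sigma$.*

*(ii) Regression. Suppose that $\mathrm E\mathbf X=0$, and that $Y$ and all $|A|^{\beta/2}\bar X_A$ have uniformly bounded sub-Gaussian norms. For the same statistic and $\phi(A)=|\mathrm{cov}(Y,\bar X_A)|$, we may take $\zeta_k(t)=2\exp\{-c_0k\min(t^2,t)\}$.*

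*(iii) Model-free classification. Let $Y$ be binary with fixed positive class probabilities. Suppose that, given $Y$, groups of entries at distance greater than a fixed integer $\ell_0$ are independent. Let $\phi_{k\mathcal J}$ be the unbiased estimate [7] of the squared maximum mean discrepancy between the two class distributions of $X_{\mathcal J}$, for a kernel with values in $[0,1]$. Set it to zero if a class has fewer than two observations. For averages, we may take $\beta=1$ and $\zeta_k(t)=2e^{-c_0kt^2}+2e^{-c_0k}$.*

In case (i), the inequalities for $\phi(A)$ in (M1) hold if $\boldsymbol\mu$ has a constant sign on each block and $V\le|\boldsymbol\mu|\le\kappa V$. The same is true in case (ii), with $\mu_{\mathcal J}=\mathrm{cov}(Y,X_{\mathcal J})$. Case (iii) needs no condition on signs.

## 5. Conclusion

Smoothness lowers the signal needed for SURE screening by the square root of the effective block size. When blocks are numerous, uncertainty about their boundaries also forces the screening size to exceed the number of important variables by a constant factor. In the Gaussian model this factor is $h_R(2\log s/a^2)$, and MTS attains it.

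The results have limitations. MTS takes $\sigma$, $\beta$ and $M$ as inputs. The constants in the mask were chosen for the proofs, and we have not studied numerical performance. Condition (M3) excludes blocks whose volume is a power of $p$, although Theorem 4.1 applies to them. Finally, the exact size constant concerns the class in which blocks may overlap. For disjoint blocks and $x_0>0$, we have shown only that it lies between $1+2Rx_0$ and $h_R(x_0)$.

## Appendix A: Proofs

### A.1. Proof of Lemma 2.1

The upper bound follows the iteration argument of [8]. We include it to fix the constants. Let $0<y<1$.

For $R=1$, the set $H_y(F)$ is a finite union of intervals $I$ with $|I\setminus F|\le y|I|$. In a minimal subcover, each point lies in at most two intervals. Summing over that subcover gives

$$
|H_y(F)\setminus F|\le\frac{y}{1-y}\sum_I|I\cap F|\le\frac{2y}{1-y}|F|.
$$

For general $R$, let $H^{(r)}$ apply this one-dimensional operation to every line parallel to mode $r$. It multiplies cardinality by at most $(1+y)/(1-y)$.

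We claim that a box $W$ with $|W\setminus F|\le y^R|W|$ lies in $H^{(R)}\cdots H^{(1)}(F)$. Write $W=I\times W'$, and let $F'$ be the set of $z\in W'$ with $|(I\times\{z\})\setminus F|\le y|I|$. Then $I\times F'\subseteq H^{(1)}(F)$, and $|W'\setminus F'|\le y^{R-1}|W'|$ by Markov's inequality. Induction on $R$, applied to each slice $\{i\}\times W'$, proves the claim. Taking $y=x^{1/R}$ gives the bound, and hence continuity at zero.

Let $\widetilde C(\alpha)$ be defined like $h_R(1-\alpha)$, but with the strict condition $|W\cap F|>\alpha|W|$. Corollary 1 of [9] states that $\widetilde C$ is locally Hölder continuous on $(0,1)$ and equals $2/\alpha-1$ when $R=1$. We have $\widetilde C(1-x)\le h_R(x)\le\widetilde C(\alpha)$ for all $0<\alpha<1-x$. Therefore $h_R(x)=\widetilde C(1-x)$ on $(0,1)$, which gives the remaining assertions. □

### A.2. Proof of Lemma 4.1

Run a second, ideal version of the construction on the same batches. In the ideal run, call a tile *faulty* in a pass if its currently unmasked part $A$ is nonempty and

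$$
|A|^{\beta/2}|\phi_k(A)-\phi(A)|\ge\tau.
$$

For a faulty tile, the ideal run uses $\phi(A)$ in place of $\phi_k(A)$ in (3.2). Let $P^*$ be its output.

The value used by the ideal run is always within $\tau|A|^{-\beta/2}$ of $\phi(A)$. Since $\lambda_\ell-\lambda_{\ell+1}=\epsilon\lambda_{\ell+1}$, an ideal pass at level $\ell$ has two properties:

- (a) If $A$ is added, then $\phi(A)\ge\lambda_{\ell+1}$.
- (b) If $\phi(A)\ge\lambda_\ell$ and $\epsilon\lambda_{\ell+1}|A|^{\beta/2}\ge2\tau$, then $A$ is added.

*Step 1: coverage.* We show by induction that, after level $\ell$, the ideal mask contains every block with $v_j\ge\lambda_\ell$. For $\ell=0$, this follows from (b) for single entries, because $\epsilon\lambda_1\ge\epsilon K\tau/2\ge4\tau$.

Let $\ell\ge1$ and $\lambda_\ell\le v_j<\lambda_{\ell-1}$. Let $b_1,\dots,b_R$ be the side lengths of $\mathcal B_j$, and let $q_r$ be the largest power of two not exceeding $\max\{1,\gamma b_r/(4R)\}$. Then

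$$
\frac{\gamma b_r}{8R}\le q_r\le b_r,\qquad q_r-1\le\frac{\gamma b_r}{4R}.
$$

In particular $\prod_rq_r\le M$, so these lengths define a grid. The grid boxes contained in $\mathcal B_j$ cover all of $\mathcal B_j$ except a fraction of at most $\sum_r2(q_r-1)/b_r\le\gamma/2$.

Let $Q$ be one of these boxes, and let $A$ be its unmasked part when the level $\ell$ pass on this grid begins. Suppose that $|A|\ge\gamma|Q|/2$. Then $|A|\ge g|\mathcal B_j|$ and $\phi(A)\ge v_j\ge\lambda_\ell$. Also $\lambda_{\ell+1}=\lambda_{\ell-1}(1+\epsilon)^{-2}\ge v_j/4$, so

$$
\epsilon\lambda_{\ell+1}|A|^{\beta/2}\ge\frac{\epsilon g^{\beta/2}\delta}{4}\ge\frac{\epsilon g^{\beta/2}K\tau}{4}=2\tau.
$$

By (b), $A$ is added. After this pass, at most a fraction $\gamma/2$ of each such $Q$ is unmasked. Hence at most a fraction $\gamma$ of $\mathcal B_j$ is unmasked, and the dilation at level $\ell$ adds $\mathcal B_j$. This completes the induction.

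Since $\lambda_L\le K\tau M^{-\beta/2}\le v_j$ for every $j$, we obtain $\mathcal S\subseteq P^*$.

*Step 2: size.* An entry added at level $0$ has positive population utility by (a), so it belongs to $\mathcal S$.

Suppose that a pass at level $\ell\ge1$ adds $A$. By Step 1, $V_{\mathcal J}<\lambda_{\ell-1}$ on $A$. Property (a) and (M1) give

$$
\lambda_{\ell+1}\le\phi(A)\le\kappa\lambda_{\ell-1}\frac{|A\cap\mathcal S|}{|A|},
$$

so $|A|\le\kappa(1+\epsilon)^2|A\cap\mathcal S|$. The sets added in passes are pairwise disjoint. Their total size is therefore at most $\kappa(1+\epsilon)^2s$.

Each of the $L$ dilations multiplies the current size by at most $h_R(\gamma)$. With $y=\gamma^{1/R}\le1/6$, Lemma 2.1 gives

$$
h_R(\gamma)^L\le\exp(3RLy)\le e^{\epsilon/2}\le1+\epsilon.
$$

Thus $|P^*|\le\kappa(1+\epsilon)^3s$.

*Step 3: local agreement.* Suppose that the two runs disagree at $\mathcal J$ after a pass. Then the tile containing $\mathcal J$ was faulty, or the runs disagreed somewhere on that tile before the pass. If they disagree at $\mathcal J$ after a dilation, they disagreed beforehand on some window containing $\mathcal J$.

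Windows have $\ell_\infty$-diameter at most $M-1$, and there are $T+L\le2T$ steps. Both runs start from the empty set. Tracing backward, a final disagreement in $W$ implies that some entry within distance $2T(M-1)$ of $W$ belonged to a faulty tile in some pass. There are at most $(5TM)^R$ entries within that distance.

For a given entry and pass, the tile is fixed, and its unmasked part in the ideal run depends only on earlier batches. By (M2), applied conditionally on those batches, the tile is faulty with probability at most $\zeta_k(\tau)$. A union bound over the entries and the $T$ passes finishes the proof. □

### A.3. Proof of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* Call a window *high* if $\psi(W)>\delta+u-w$, and let $\mathcal H$ be the union of the high windows. Every entry of $\mathcal H$ has a strictly larger utility than every entry outside it. So $\mathcal D\subseteq\widehat{\mathcal S}(d)$ whenever $\mathcal S\subseteq\mathcal H$ and $|\mathcal H|\le d$.

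Condition on the mask. By (M1) and (M2), outside an event of probability at most $2J_0\zeta_N(w)$,

$$
\phi_N(A)>v_j-w|A|^{-\beta/2}
$$

for every $j$ and each nonempty $A\in\{\mathcal B_j,\mathcal B_j\setminus P\}$. If $P=\emptyset$, there is only one such set for each block. For these sets,

$$
|\mathcal B_j|^{\beta/2}U(A)>\delta+(u-w)(|\mathcal B_j|/|A|)^{\beta/2}\ge\delta+u-w.
$$

Hence every block is high and $\mathcal S\subseteq\mathcal H$. It remains to bound $|\mathcal H|$.

If $W\cap\mathcal S=\emptyset$, then $\phi(W)\le0$. Such a window can be high only if $|W|^{\beta/2}\phi_N(W)>\delta-w$, which has probability at most $\zeta_N(\delta-w)$. The sizes of all windows disjoint from $\mathcal S$ sum to at most $(p-|\mathcal S|)M^{R+1}$. So the sum $Z_1$ of the sizes of the high ones satisfies $\mathrm EZ_1\le e_1$.

(i) The windows meeting $\mathcal S$ cover at most $(2M-1)^Rs=d_1$ entries, so $|\mathcal H|\le d_1+Z_1$. Markov's inequality gives $\mathrm{pr}(|\mathcal H|>d)\le e_1/(d-d_1+1)$.

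(ii) Take $P^*$ from Lemma 4.1. Then $|H_x(P^*)|\le d_2$. Let $Z_2$ be the sum of the sizes of the high windows that meet $\mathcal S$ and satisfy $|W\setminus P^*|>x|W|$. Every other high window meeting $\mathcal S$ lies in $H_x(P^*)$, so

$$
|\mathcal H|\le d_2+Z_1+Z_2.
$$

Suppose that $W$ is counted in $Z_2$ and $P\cap W=P^*\cap W$. The set $A=W\setminus P^*=W\setminus P$ is nonempty and disjoint from $\mathcal S$, so $\phi(A)\le0$. Since $|W|^{\beta/2}U(A)\ge\psi(W)>\delta$,

$$
|A|^{\beta/2}\{\phi_N(A)-\phi(A)\}>\delta(|A|/|W|)^{\beta/2}-u\ge\delta x^{\beta/2}-u.
$$

Given the pilot observations, $A$ is fixed, so this has probability at most $\zeta_N(\delta x^{\beta/2}-u)$. Together with Lemma 4.1, the probability that $W$ is counted in $Z_2$ is at most

$$
T(5TM)^R\zeta_k(\tau)+\zeta_N(\delta x^{\beta/2}-u).
$$

The sizes of the windows meeting $\mathcal S$ sum to at most $sM^{R+2}$. Hence $\mathrm EZ_2\le e_2$, and Markov's inequality for $Z_1+Z_2$ completes the proof. □

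*Proof of Corollary 4.1.* Take $M=1$, $P=\emptyset$ and $N=n$. Use the utility $\phi_n(\{\mathcal J\})=\phi^{\rm Smooth}_{n\mathcal J}-b$, where $b$ is the largest population smoothed utility outside $\mathcal S_1$. The resulting ranking is that of STS.

Condition (M1) holds with the single entries of $\mathcal S_1$ as blocks, their population utilities $\phi(\{\mathcal J\})$ as levels, and $\delta=\delta_1$. A union bound over an entry and its neighbors gives (M2) with $\zeta_n(t)=(1+\omega)\zeta_n^0(t/(1+c))$. Apply Theorem 4.1(i) with $u=w=\delta_1/2$. □

### A.4. Proof of Theorem 4.2

We first check that (4.2) can be arranged. For fixed $\epsilon$,

$$
L+1=O(\log2M),\qquad T=O\{(\log2M)^{R+1}\},\qquad K^2=O\{(\log2M)^{R(R+1)}\}.
$$

By (M3), $T=o(n)$, so $k\to\infty$ and $n/k=O(T)$. Therefore

$$
nK^2\tau^2/\sigma^2=O\{(\log2M)^{(R+1)^2+1}\}=o(\log(p/d)).
$$

Thus (4.2) holds eventually for each fixed $\epsilon$, and hence along some sequence $\epsilon\to0$. Along it, $N/n\to1$ and $1/\epsilon=o(z_1^2)$. By (4.3), $K\tau\le\delta$ and $s\le d$ for large $n$.

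Take $w^2=2\sigma^2(\log s+1/\epsilon)/N$. Then $w\le u$ and

$$
2J_0\zeta_N(w)\le4e^{-1/\epsilon}\to0.
$$

We have $\sqrt N\,w/\sigma=z_2+o(z_1)$. By (4.3), there is $\eta>0$ such that $\sqrt N(\delta-w)/\sigma\ge(1+\eta)z_1$ for large $n$. Consequently,

$$
e_1/d\le2M^{R+1}(d/p)^{2\eta}\to0.
$$

Along the indices $n$ with $d\ge2d_1$, Theorem 4.1(i) now gives the result.

Along the remaining indices, $\log d=\log s+o(z_1^2)$, so $\limsup u^2/\delta^2\le x_0$. Choose a fixed $x\in[0,1)$ with

$$
x^\beta>x_0,\qquad\kappa h_R(x)<\liminf d/s.
$$

For $\beta>0$ this is possible by continuity of $h_R$. For $\beta=0$ take $x=0$. There is then a constant $c_1>0$ such that, for large $n$,

$$
d-d_2\ge c_1d,\qquad\sqrt N(\delta x^{\beta/2}-u)/\sigma\ge c_1z_1.
$$

By the choice of $\tau$,

$$
e_2/d\le2e^{-1/\epsilon}+2M^{R+2}(d/p)^{c_1^2}\to0.
$$

Theorem 4.1(ii) gives the result. All bounds depend only on the stated parameters, so the convergence is uniform. □

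### A.5. Proof of Theorem 4.3

The tensor $\mathbf Z=(\sigma\sqrt n)^{-1}\sum_iY^i\mathbf X^i$ is sufficient. Its entries are independent normal variables with means $\sqrt n\mu_{\mathcal J}/\sigma$ and unit variance. In each case we construct a prior that gives $\mathcal F$ probability tending to one, and under which the success probability of every selector tends to zero. This implies the theorem.

*Part (i).* Let the given window have $m\le\min(M,s)$ entries. Place $C\ge p/(2^Rm)$ disjoint translates of it in $\Lambda$, and call them cells. Choose $J_0=\lfloor s/m\rfloor$ active cells uniformly at random. Let $\boldsymbol\mu$ equal $\delta/\sqrt m$ on these cells and zero elsewhere.

The standardized cell sums $Z_1,\dots,Z_C$ are sufficient. Given the active cells, they are independent normal variables with unit variance, with mean $a$ for active cells and mean zero otherwise. The posterior probability of a set of $J_0$ cells is proportional to $\prod e^{aZ_i}$ over that set.

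A selector contains at most $\lfloor d/m\rfloor$ complete cells. The posterior probability that a family of cells contains all active ones is proportional to the elementary symmetric polynomial of degree $J_0$ in its weights $e^{aZ_i}$. This polynomial is nondecreasing in each weight. So the best selector takes the $\lfloor d/m\rfloor$ cells with the largest $Z_i$.

Choose $\eta\in(0,1/2)$ with $a\le(1-2\eta)(z_1+z_2)$ for large $n$. Since $J_0\ge s/(2M)$, we have $\sqrt{2\log J_0}\ge z_2-o(z_1)$. The maximum of $J_0$ independent standard normal variables is at least $\sqrt{2\log J_0}-O_P(1)$. Hence the smallest active statistic is at most

$$
a-\sqrt{2\log J_0}+O_P(1)\le(1-2\eta)z_1+o_P(z_1).
$$

For large $n$ there are at least $p/(2^{R+1}m)$ inactive cells. Each exceeds $(1-\eta)z_1$ independently, with probability $(d/p)^{(1-\eta)^2+o(1)}$. The expected number that do so, divided by $d/m\ge1$, tends to infinity. By Chebyshev's inequality, with probability tending to one more than $d/m$ inactive cells outrank some active cell. The best selector then fails.

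For the extension to $\beta<1$, let $\boldsymbol\mu$ equal $\delta m^{-\beta/2}$ on the active cells, and take

$$
\mathrm{cov}(\xi_{\mathcal I},\xi_{\mathcal J})=(1-n^{-1})m^{-\beta}1\{\mathcal I,\mathcal J\text{ lie in the same cell}\}+n^{-1}1\{\mathcal I=\mathcal J\}.
$$

Then

$$
\mathrm{var}(\bar\xi_A)\le(1-n^{-1})m^{-\beta}\frac{\min(m,|A|)}{|A|}+\frac1{n|A|}\le|A|^{-\beta},
$$

so (M2) and (4.1) hold. The cell indicators are eigenvectors of this nonsingular covariance matrix, with a common eigenvalue. Thus $\mathcal D$ is still the support of $\boldsymbol\mu$, and the cell sums are still sufficient and independent. The standardized mean of an active cell is at most $a(1-n^{-1})^{-1/2}$, so the same argument applies.

*Part (ii).* Put $\rho=\limsup d/s$. By continuity, choose $x<x_0$ and a fixed finite set $F$ such that $H=H_x(F)$ satisfies $|H|>\rho|F|$.

A box with $|W\setminus F|\le x|W|$ meets $F$ and has at most $|F|/(1-x)$ entries. There are therefore finitely many such boxes, say $W_1,\dots,W_q$. Define

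$$
\Theta_0=1_F,\qquad\Theta_i=\max\{1_F,\ |W_i|^{-1/2}1_{W_i}\}\quad(1\le i\le q).
$$

Each $\delta\Theta_i$ is a block signal of strength at least $\delta$. Its blocks are the single entries of $F$ and, for $i\ge1$, the box $W_i$. The rest of the proof uses only this fact and

$$
\|\Theta_i-\Theta_0\|_2^2\le x,\qquad
\operatorname{supp}\Theta_0=F\subseteq H=\bigcup_{i\ge1}\operatorname{supp}\Theta_i,\qquad
|H|>\rho|F|. \tag{A.1}
$$

Choose $\eta>0$ so that $\rho(|F|+2\eta|H|)<(1-4\eta)|H|$. Place

$$
C=\Big\lfloor\frac{s}{|F|+2\eta|H|}\Big\rfloor
$$

disjoint cells in $\Lambda$, each a translate of a fixed box containing $H$. This is possible for large $n$, because $\min_rp_r\to\infty$ and $s=o(p)$. Also $C\asymp s\to\infty$.

Independently in each cell, choose type $0$ with probability $1-\eta$ and each type $i\ge1$ with probability $\eta/q$. In a cell of type $i$, let $\boldsymbol\mu$ be the corresponding translate of $\delta\Theta_i$. Let $\boldsymbol\mu$ vanish outside the cells. With probability tending to one, at most $2\eta C$ cells have nonzero type. In that event the support has at most $s$ entries, and $\boldsymbol\mu\in\mathcal F$ for large $n$ because $M\to\infty$.

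Call a cell *ambiguous* if every type $i\ge1$ has posterior probability at least

$$
\pi=\frac\eta q\exp\Big(-\frac{xa^2}{2}-2a^{3/2}\Big)=s^{-x/x_0+o(1)}.
$$

Put $\Delta_i=\Theta_i-\Theta_0$. In a cell of type $0$, the likelihood ratio of type $i$ to type $0$ is

$$
\exp\{a\langle\Delta_i,\mathbf g\rangle-a^2\|\Delta_i\|_2^2/2\},
$$

where $\mathbf g$ is standard Gaussian. With probability tending to one, $|\langle\Delta_i,\mathbf g\rangle|\le\sqrt a$ for all $i$. All the ratios then lie between $\exp(-xa^2/2-a^{3/2})$ and $\exp(a^{3/2})$, so the cell is ambiguous by Bayes' formula.

Cells are independent under the prior, and each is ambiguous with probability at least $1-\eta-o(1)$. Hence, with probability tending to one, at least $(1-2\eta)C$ cells are ambiguous.

For large $n$, a selector contains the whole translate of $H$ in at most $d/|H|\le(1-4\eta)C$ cells. So it omits a point of $H$ in at least $2\eta C$ ambiguous cells. In each of these cells, the omitted point is important under some type $i\ge1$, and that type has posterior probability at least $\pi$. Given the data, the types are independent. The posterior probability of success is therefore at most

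$$
(1-\pi)^{2\eta C}\le\exp\{-s^{1-x/x_0+o(1)}\}\to0.
$$

For disjoint blocks, suppose that $\rho<1+2Rx_0$. Choose $x<x_0$ and an integer $b$ with $\rho<1+2R\lfloor xb\rfloor/b$. Let $F$ be a cube of side $b$. Let $W_1,\dots,W_{2R}$ be the boxes obtained by extending $F$ by $\lfloor xb\rfloor$ layers across one face. Put $\Theta_0=b^{-R/2}1_F$ and $\Theta_i=b^{-R/2}1_{W_i}$. Each $\delta\Theta_i$ is a single block of strength at least $\delta$, and (A.1) holds with $H=\bigcup_iW_i$. The same argument applies. □

### A.6. Proof of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Rescale the marginal utilities to $|Z_{\mathcal I}|$, with $\mathbf Z$ as in Section A.5. Fix $\mathcal J\in\mathcal D$. It has at most $3^R-1$ neighbors, so its smoothed utility is $(1+c)\,o_P(z_1)$.

If $|Z_{\mathcal I}|\ge z_1/2$, then $\mathcal I$ has smoothed utility at least $z_1/2$, and each of its neighbors has smoothed utility at least $cz_1/(2\omega)$. One of these entries therefore has smoothed utility at least $(1+c)z_1/\{2(1+\omega)\}$. Any entry arises in this way from at most $1+\omega$ indices $\mathcal I$.

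The events $|Z_{\mathcal I}|\ge z_1/2$ are independent, and each has probability at least $(d/p)^{1/4+o(1)}$. By Chebyshev's inequality, more than $(1+\omega)d$ of them occur with probability tending to one. More than $d$ entries then outrank $\mathcal J$. □

*Proof of Proposition 4.2.* (i) Before absolute values are taken, the error is centered normal with variance $\mathrm{var}(\bar e_A)/k$. Taking absolute values cannot increase the error. In the tensor normal case, the covariance matrix is a Kronecker product, so $\mathrm{var}(\bar e_A)\le\prod_r\lambda_{\max}(\boldsymbol\Sigma_r)/|A|$.

In the second case, the $i$th closest lattice point $\mathcal J$ to $\mathcal I$ satisfies $1+\|\mathcal I-\mathcal J\|_\infty\ge i^{1/R}/2$. Hence $\sum_{\mathcal J\in A}|\mathrm{cov}(e_{\mathcal I},e_{\mathcal J})|=O(|A|^{1-\alpha/R})$, and $\mathrm{var}(\bar e_A)=O(|A|^{-\alpha/R})$.

(ii) The product $Y|A|^{\beta/2}\bar X_A$ has bounded sub-exponential norm. Bernstein's inequality for a mean of independent sub-exponential variables [16, Section 2.8] gives the stated bound.

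(iii) Let $\pi_0$ be the smaller class probability. For a sufficiently small $c_0$, outside an event of probability at most $2e^{-c_0k}$, both classes contain at least $\max(2,k\pi_0/2)$ observations. Condition on such labels.

Each $\phi_{k\mathcal J}$ is then unbiased, and it changes by $O(1/k)$ when one observation changes. By the bounded differences inequality, its error is sub-Gaussian with variance proxy $O(1/k)$.

Split $A$ into at most $(\ell_0+1)^R$ classes according to the residues of the coordinates modulo $\ell_0+1$. Errors within a class are independent. By the triangle inequality for sub-Gaussian norms, the average error over $A$ has variance proxy $O\{(\ell_0+1)^R/(k|A|)\}$. This gives the result. □
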